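# Simultaneous Optimization via Stochastic Majorization for Convex Costs of Random Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**

When job sizes are random and the cost of congestion is not known exactly, one would like a single allocation that is nearly optimal, in expectation, for every symmetric nondecreasing convex function of the machine loads. For deterministic loads it is enough to compare the sums of the $k$ largest coordinates. We prove the same, up to an absolute constant, for nonnegative random vectors with independent coordinates and finite means. If for every $k$ the sum of the $k$ largest coordinates of $Y$ is dominated by that of $W$ in the increasing convex order, then $\mathbf E\,C(Y/1311)\le \mathbf E\,C(W)$ for every such function $C$.

We use this theorem to determine how far the loads of one allocation must be scaled down before it beats all others. Suppose that independent jobs with finite means are allocated in advance, each within its own subset of $m$ machines. The worst-case factor is:

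1. $\Theta(1)$ for all these convex costs, if the job sizes have arbitrary infinitely divisible distributions;
2. $\Theta(\log R)$ for all these convex costs, if no job exceeds $R\ge2$ times its mean; and
3. $\Theta(\log\log m/\log\log\log m)$ for all monotone symmetric norms, with no further assumption on the distributions.

**Keywords:** majorization, convex order, stochastic load balancing, simultaneous approximation, infinite divisibility

## 1 Introduction

**Simultaneous optimization with random loads:** Consider $m$ machines and $n$ independent jobs of random sizes $X_1,\dots,X_n\ge0$ with finite means. Job $j$ may run on any machine in a nonempty set $M_j$. This is the restricted assignment, or $1$-$\infty$, model. An allocation $\sigma$ is fixed before the sizes are revealed, and it produces a random load vector $L^\sigma$.

Following Goel and Meyerson [6], call $C:\mathbb R_+^m\to\mathbb R_+$ a *canonical congestion function* if it is symmetric, convex and nondecreasing, with $C(0)=0$.

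**Definition 1** *An allocation $\sigma$ is a simultaneous $\alpha$-approximation if $\mathbf E\,C(L^\sigma/\alpha)\le\mathbf E\,C(L^\tau)$ for all allocations $\tau$ and all canonical $C$. It is an all-norm $\alpha$-approximation if this holds whenever $C$ is a monotone symmetric norm.*

For deterministic jobs, Goel and Meyerson showed that it suffices to test the functions $S_k$, where $S_k(x)$ is the sum of the $k$ largest coordinates of $x$. They deduced that $\alpha=2$ is always achievable. They also treated Poisson jobs and binomial jobs with a common success probability, and suggested that other distributions might be within reach. In their two families one parameter determines the distribution of a load, so the problem reduces to the deterministic one. No such parameter is available when the jobs have distributions of different shapes.

**Simultaneous optimization and risk:** For deterministic vectors, the two notions in definition 1 coincide. For random vectors they differ greatly. Convex costs include the expected overflow above a capacity, high moments of the makespan, and exponential penalties. All of these can be governed by events too rare to affect an expected norm. A simultaneous approximation must therefore be good at every level of risk, as well as for every way of weighing the machines against each other.

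**Our results:** We answer three questions.

1. **Characterization:** Do the functions $S_k$ still control all canonical costs? In section 2 we prove that they do, up to an absolute constant, whenever the vectors compared have independent coordinates. Nothing beyond nonnegativity and a finite mean is assumed about each coordinate. Without independence the loss can be $\Omega(\log m)$.

2. **A common lower bound:** Is there a stochastic counterpart of the most balanced fractional solution? In section 3 we construct one explicit random vector that is dominated, up to an absolute constant and for all canonical costs, by the loads of every allocation. The job distributions are arbitrary.

3. **Existence:** How small can $\alpha$ be? In section 4 we show that an absolute constant suffices for infinitely divisible jobs. One instance may thus contain deterministic, compound Poisson, exponential, gamma, geometric, lognormal and Pareto jobs [18], with unrelated parameters. For jobs with peak-to-mean ratio at most $R$ the answer is $\Theta(\log R)$. For arbitrary jobs it is $\Theta(m)$, but it drops to $\Theta(\log\log m/\log\log\log m)$ if only norms are tested.

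The allocations can be computed with polynomially many exact real operations when the distributions, or the Lévy measures, have finite support (appendix C). Our constants are large, and we have not tried to reduce them.

**Related Work:** Stochastic versions of majorization are surveyed in [14, chapter 11]. The closest work to ours is by Ibrahimpur and Swamy [9]. For vectors with independent coordinates, they proved that $\mathbf E S_k(Y)\le \mathbf E S_k(W)$ for all $k$ implies $\mathbf Ef(Y)\le28\,\mathbf Ef(W)$ for every monotone symmetric norm $f$. Their hypothesis cannot control convex costs, even when $m=1$. Montgomery-Smith [17] and Junge [11] estimated the $p$-th moments of symmetric norms of independent variables, with constants that grow with $p$. Our comparison has one constant for all convex costs. We handle typical order statistics as in [9]; the new part is the treatment of rare events.

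Kleinberg, Rabani and Tardos [12] brought truncated effective sizes to stochastic load balancing, and we use these throughout. Constant approximations are known on unrelated machines for the expected makespan [7], for one given $\ell_p$ norm [16], and for one given $S_k$ [9]. Poisson and exponential jobs were studied in [4, 5].

For simultaneous guarantees with arbitrary distributions, Ibrahimpur and Swamy [10] gave an all-norm $O(\log\log m)$-approximation on identical machines, through a reduction to vector scheduling. Our third bound allows restricted assignment and is tight in that model. For deterministic all-norm results see [1, 3, 6].

## 2 Stochastic Majorization and Simultaneous Optimization

All random vectors are nonnegative and have finite means. Let $x^\downarrow$ be the decreasing rearrangement of $x$, and let $D=\{1,2,4,\dots\}$. Write $x\prec_w y$ if $S_k(x)\le S_k(y)$ for all $k$. This implies $C(x)\le C(y)$ for all canonical $C$ [14].

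Write $Y\preceq W$ if $\mathbf EC(Y)\le \mathbf EC(W)$ for all canonical $C$. In one dimension this is the increasing convex order, for which it suffices to test the functions $(x-t)^+$ with $t\ge0$.

**Definition 2** *$Y$ is $\alpha$-submajorized by $W$ if $\mathbf E(S_k(Y)/\alpha-t)^+\le\mathbf E(S_k(W)-t)^+$ for all $k\le m$ and $t\ge0$.*

For deterministic vectors this is the definition in [6].

**Theorem 2.1** *Let $Y$ and $W$ each have independent coordinates. If $Y\preceq\alpha W$, then $Y$ is $\alpha$-submajorized by $W$. Conversely, if $Y$ is $\alpha$-submajorized by $W$, then $Y\preceq1311\,\alpha W$.*

Independence cannot be dropped. Let $m=4^G$, and let $w^g$ have $4^g$ coordinates equal to $2^{-g}$ and the rest zero. Let $W$ be uniform on $w^0,\dots,w^G$. Let $Y$ equal $y=(1/(4\sqrt l))_{l\le m}$ with probability $1/(G+1)$, and zero otherwise. For $4^g\le k<4^{g+1}$ we have $S_k(y)\le S_k(w^g)$, so $Y$ is $1$-submajorized by $W$. However, the norm $f(x)=\sum_l x_l^\downarrow/\sqrt l$ has $f(W)\le2$ and $f(y)\ge(\ln m)/4$. Testing $(f-2)^+$ shows that $Y\preceq\alpha W$ requires $\alpha\ge(\ln m)/8$.

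We begin with three standard tools.

**Lemma 2.2**

*(i) If $Y\preceq aW$ and $Y'\preceq a'W$, with $a,a'>0$, then $Y+Y'\preceq(a+a')W$, whatever the dependence between $Y$ and $Y'$.*

*(ii) A deterministic $z$ with $S_k(z)\le\mathbf ES_k(W)$ for all $k$ satisfies $z\preceq W$.*

*(iii) If $Y$ and $W$ each have independent coordinates and $Y_i\preceq W_i$ for all $i$, then $Y\preceq W$.*

**Proof:** For (i), the vector $(Y+Y')/(a+a')$ is a convex combination of $Y/a$ and $Y'/a'$. For (ii), use $z\prec_w\mathbf EW^\downarrow$ and Jensen's inequality. For (iii), replace one coordinate at a time. ■

**Lemma 2.3** *Let $N$ be a sum of independent indicators, and suppose $\Pr[N\ge k]\le1/2$ for some $k\ge1$. Then $\mathbf EN<4k$, and $\Pr[N\ge l]\le e^{7k-l}$ for all $l$.*

**Proof:** If $\mathbf EN\ge4k$, Chebyshev's inequality gives $\Pr[N<k]\le16/(9\,\mathbf EN)<1/2$, a contradiction. Hence $\mathbf Ee^N\le e^{(e-1)\mathbf EN}\le e^{7k}$. ■

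For $I\subseteq[m]$, let $Y_I$ be $Y$ with the coordinates outside $I$ set to zero. Increasing sets $A_1,\dots,A_r\subseteq\mathbb R_+^m$ *occur disjointly* if $Y_{I_s}\in A_s$ for some disjoint sets $I_1,\dots,I_r$.

**Lemma 2.4** [van den Berg and Kesten [2]] *If $Y$ has independent coordinates, increasing Borel sets $A_1,\dots,A_r$ occur disjointly with probability at most $\prod_s\Pr[Y\in A_s]$.*

**Proof:** For $i=1,\dots,m$ in turn, replace $Y_i$ by $r$ independent copies, one for each $A_s$. Condition on all variables with other indices. Let $H_s$ be the set of values of coordinate $i$ that permit a disjoint occurrence with $i\in I_s$. These sets are upper half-lines, so they are nested. The probability of disjoint occurrence is therefore $\max_s\Pr[Y_i\in H_s]$ before the replacement, and at least this much afterwards. At the end, the $r$ events refer to independent copies of $Y$. ■

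We also use Harris's inequality [8]: increasing events $B_h$ determined by independent variables satisfy $\Pr[\bigcap_hB_h]\ge\prod_h\Pr[B_h]$.

These two inequalities point in opposite directions, and this drives the proof. An unusually bad outcome of $Y$ consists of several disjoint events, each concerning one $S_k$. So it is no more likely than if those events were independent. The vector $W$ can match each event separately, and it matches them together at least as often as if they were independent. The next lemma is the form we need in section 3.

**Lemma 2.5** *Let $Y$ and $W$ each have independent coordinates. Then $Y\preceq1311\,W$, provided that:*

*(a) $\mathbf ES_k(Y)\le\mathbf ES_k(W)$ for all $k$;*

*(b) for all $k$, all integers $p\ge3k$, and all $a\ge0$ with $\Pr[S_k(Y)\ge a]\ge e^{-p}$,*
$$\mathbf E\big[S_k(W)\,\mathbf 1\{S_k(W)\ge a/2\}\big]\ge e^{-p}a/2;$$

*(c) $S_1(Y)\preceq S_1(W)$.*

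**Proof:** Let $y_1\ge y_2\ge\cdots$ be the coordinates of $Y$ in sorted order, with $y_l=0$ for $l>m$. Put $u_k=2\,\mathbf Ey_k$, so that $\Pr[y_k>u_k]\le1/2$.

**Removing the typical part:** Let $\kappa$ be the largest $k\in D$ with $y_{19k}>u_k$, or $0$ if there is none. For $l\ge19\max(1,2\kappa)$, choose $k\in D$ with $19k\le l<38k$. Then $k>\kappa$, so $y_l\le u_k\le\hat u_l$, where $\hat u_l=u_{\lceil l/38\rceil}$.

Define $v=(y_2,y_4,\dots,y_{2\kappa},0,\dots,0)$. The first $19\max(1,2\kappa)$ positions form 19 consecutive groups of equal length. Each group contributes at most $y_1+2S_k(v)$ to $S_k(Y)$. Since the three vectors on the right below are sorted,
$$Y\prec_w19\,y_1\mathbf e_1+38\,v+\hat u. \tag{1}$$

By (c) we have $y_1\mathbf e_1\preceq S_1(W)\mathbf e_1\preceq W$. Also $S_k(\hat u)\le76\,\mathbf ES_k(Y)$, so (a) and lemma 2.2(ii) give $\hat u\preceq76W$. As $19+38\cdot32+76=1311$, it remains to prove $v\preceq32W$.

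**Recording a rare outcome:** Suppose $\kappa\ge1$. Put $k_0=0$ and $k_1=1$. As long as one exists, let $k_{h+1}$ be the least $k\in D$ with $k_h<k\le\kappa$ and $S_k(v)\ge2S_{k_h}(v)$. Block $h$ consists of the positions in $(k_{h-1},k_h]$. Let $a_h$ be the sum of $v$ over this block, so that $a_h\ge S_{k_h}(v)/2$.

Given $k$, let $k'$ be the largest element of $D$ not exceeding $\min(k,\kappa)$. Let $k_h$ be the last chosen index not exceeding $k'$. Then
$$S_k(v)\le2S_{k'}(v)\le4S_{k_h}(v)\le8a_h. \tag{2}$$

Let $Q(k,p)$ be the largest $a$ with $\Pr[S_k(Y)\ge a]\ge e^{-p}$. Thus $\Pr[S_k(Y)>Q(k,p)]\le e^{-p}$. Let $d_h$ be the least nonnegative integer with $a_h\le Q(k_h,3k_h+d_h)$. It exists almost surely, because $a_h\le S_{k_h}(Y)$. Write $p_h=3k_h+d_h$ and $Q_h=Q(k_h,p_h)$. The *signature* of the outcome consists of $\kappa$ and the list of pairs $(k_h,d_h)$.

**A signature is unlikely for $Y$:** Fix a signature. If $d_h\ge1$, the event $S_{k_h}(Y)>Q(k_h,p_h-1)$ has probability at most $e^{-d_h}$. In an outcome with this signature, that event occurs twice disjointly: once on the coordinates of ranks $2l$, and once on those of ranks $2l-1$, with $l$ in block $h$. Different blocks use different coordinates.

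In addition, the $17\kappa$ coordinates of ranks $2\kappa+1,\dots,19\kappa$ all exceed $u_\kappa$. By lemma 2.3, the probability that so many coordinates exceed $u_\kappa$ is at most $e^{-10\kappa}$. Lemma 2.4 now gives
$$\Pr[\text{signature}]\le e^{-10\kappa}\prod_he^{-2d_h}. \tag{3}$$

**$W$ pays for the signature:** Since $\sum_hk_h<2\kappa$,
$$\delta:=\prod_he^{-p_h-k_h}\ge e^{-8\kappa}\prod_he^{-d_h}.$$
Let $B_h$ be the increasing event $S_{k_h}(W)\ge Q_h/2$. Call $h$ *common* if $\Pr[B_h]\ge e^{-p_h-k_h}$, and *rare* otherwise. Let $B$ be the intersection of the $B_h$ over common $h$. Harris's inequality gives $\Pr[B]\ge\delta$. Define
$$\psi=\frac12\Big(\frac{\mathbf 1_B}{\Pr[B]}+\sum_{h\text{ rare}}e^{p_h}\mathbf 1_{B_h}\Big),\qquad z=\mathbf E[\psi W^\downarrow].$$
Because $\sum_he^{-k_h}<1$, we have $\mathbf E\psi\le1$ and $\psi\le1/\delta$. For any canonical $C$, Jensen's inequality and $C(0)=0$ give
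$$C(z)\le\mathbf E[\psi\,C(W)]\le\mathbf EC(W)/\delta.$$

Moreover $S_{k_h}(z)=\mathbf E[\psi S_{k_h}(W)]\ge Q_h/4$ for every $h$. For common $h$ this follows from the first term of $\psi$, and for rare $h$ it follows from (b). By (2), every outcome with this signature has $v\prec_w32z$.

**Summing over signatures:** Given $\kappa$, each of the $1+\log_2\kappa\le\kappa$ elements of $D$ up to $\kappa$ is either omitted, or chosen together with an integer $d\ge0$. Note that $1+\sum_{d\ge0}e^{-d}<e$, and that $v=0$ when $\kappa=0$. By (3),
$$\mathbf EC(v/32)\le\mathbf EC(W)\sum_{\text{signatures}}e^{-2\kappa}\prod_he^{-d_h}\le\mathbf EC(W)\sum_{\kappa\in D}e^{-\kappa}\le\mathbf EC(W).$$
■

**Proof of theorem 2.1:** The first statement holds because $(S_k-t)^+$ is canonical. For the second, scale so that $\alpha=1$. Taking $t=0$ in definition 2 gives (a), taking $t=a/2$ gives (b), and taking $k=1$ gives (c). ■

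## 3 Majorized Effective Sizes

We return to load balancing. The coordinates of $L^\tau$ are independent for every allocation $\tau$. Scale the jobs so that $\sum_j\mathbf EX_j=m$. Then $\mathbf ES_k(L^\tau)\ge k$ for all $k$ and $\tau$.

### 3.1 Effective sizes and levels

We regard a job as a collection of *tasks*, in one of two ways. Any job may be treated as *ordinary*, meaning that it is a single task. A nonnegative infinitely divisible job may instead be treated as a *stream*. Here we use the Lévy–Khintchine representation [18]: $X_j$ is distributed as a constant $a_j\ge0$ plus the sum of the points of a Poisson process on $(0,\infty)$ with some intensity measure $\nu_j$. These points are its tasks.

Let $X_j^{(t)}$ be the size of job $j$ after each task $x$ is replaced by $\min(x,t)$.

**Definition 3** *For $p,t>0$, the effective size of job $j$ is $\beta_j(p,t)=\frac1p\ln\mathbf E\exp(pX_j^{(t)}/t)$.*

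An ordinary job has $\beta_j\le1$. For a stream,
$$\beta_j(p,t)=\frac{a_j}t+\int F_p\big(\min(x/t,1)\big)\,\nu_j(dx),\qquad F_p(\xi)=\frac{e^{p\xi}-1}p. \tag{4}$$
In both cases $\beta_j(p,t)$ is nondecreasing in $p$, nonincreasing in $t$, and at most $e^p\mathbf EX_j/t$. Since $\theta^{-1}\ln\mathbf E\exp(\theta X_j^{(t)})$ is nondecreasing in both $\theta$ and $t$,
$$t\,\beta_j(q,t)\le x\,\beta_j(p,x)\quad\text{if }t\le x\text{ and }q/t\le p/x. \tag{5}$$
For any set $J$ of jobs, Markov's inequality gives
$$\sum_{j\in J}\beta_j(p,t)\le b\quad\Longrightarrow\quad\Pr\Big[\sum_{j\in J}X_j^{(t)}>(b+s)t\Big]\le e^{-ps}. \tag{6}$$

Given deterministic sizes $b_j\ge0$, a *fractional allocation* divides $b_j$ among the machines of $M_j$. It is *balanced* if every job uses only least loaded machines of $M_j$. Minimizing the sum of the squared loads produces such an allocation. Its loads $\lambda_i$ are the *levels* of $b$. The following facts are classical; compare [15].

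**Lemma 3.1** *If $\ell$ is the load vector of any fractional allocation of $b$, then $\sum_i(\lambda_i-a)^+\le\sum_i(\ell_i-a)^+$ for all $a\ge0$, and hence $\lambda\prec_w\ell$. Levels are unique, positively homogeneous, and nondecreasing in $b$.*

**Proof:** A job that uses a machine of $A=\{i:\lambda_i>a\}$ has $M_j\subseteq A$. So $\sum_A\ell_i\ge\sum_A\lambda_i$, which gives the first statement.

Now let $b\le b'$ have levels $\lambda$ and $\lambda'$. Suppose that $I=\{i:\lambda_i>a\ge\lambda_i'\}$ is nonempty for some $a$. A job that uses $I$ in the first allocation lies entirely within $I$ in the second. Then $a|I|<\sum_I\lambda_i\le\sum_I\lambda_i'\le a|I|$, which is impossible. This proves monotonicity. Uniqueness and homogeneity follow. ■

### 3.2 The ideal load vector

Let $\lambda_i(p,t)$ be the levels of the sizes $\beta_j(p,t)$. Call a pair $(p,t)\in D\times D$ *admissible for machine $i$* if $\lambda_i(p,t)\le4$. Admissibility is preserved by decreasing $p$ or increasing $t$.

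Let $T_i(p)$ be the least $t$ for which $(p,t)$ is admissible for $i$. Let $p_i(t)$ be the supremum of the $p$ for which it is admissible, or $0$ if there are none.

**Definition 4** *Let $\pi_1,\dots,\pi_m\in D$ be independent, with $\Pr[\pi_i\ge q]=e^{-10q}$ for $q\in D\setminus\{1\}$. The ideal load vector $Z$ has coordinates $Z_i=T_i(\pi_i)$.*

Thus, for $t\in D$,
$$\Pr[Z_i>t]=e^{-20p_i(t)}. \tag{7}$$
Each pair $(p,t)$ is balanced separately in this definition, so $Z$ need not be close to the loads of any one allocation.

**Theorem 3.2** *There is an absolute constant $c_0$ such that $Z\preceq c_0L^\tau$ for every instance and every allocation $\tau$.*

The proof checks the hypotheses of lemma 2.5 and is in appendix A.

### 3.3 From the ideal vector to an allocation

**Lemma 3.3** *Fix an allocation. Let $H_i$ be the largest task on machine $i$, or $0$ if there is none. Let $L_i'$ be a function of the tasks on $i$ that lies between $0$ and the load of $i$. Suppose that for every $i$ and every $(p,t)$ admissible for $i$,*
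$$\Pr[L_i'>Kt\text{ and }H_i\le t]\le e^{-20p}. \tag{8}$$
*Then $L'\preceq2K(1+c_0)L^\tau$ for every allocation $\tau$.*

**Proof:** Let $Y_i=L_i'/(2K)$ if this is at least $H_i$, and $Y_i=0$ otherwise. Then $L'\le2K(H+Y)$. Any $k$ tasks occupy at most $k$ machines under $\tau$, so $H\prec_wL^\tau$ in every realization.

For $t\in D$, the event $t/2<Y_i\le t$ implies the event in (8). By (7), its probability is at most $\Pr[Z_i>t]$. A canonical function $g$ of one variable is superadditive, so
$$\mathbf Eg(Y_i)\le\mathbf E\Big[g(1/2)+\sum_{t\in D,\ t<Z_i}g(t)\Big]\le\mathbf Eg(Z_i).$$
Lemma 2.2(iii) gives $Y\preceq Z$. Now apply theorem 3.2 and lemma 2.2(i). ■

Call a pair *admissible for job $j$* if it is admissible for some machine in $M_j$. Put $T^j(p)=\min_{i\in M_j}T_i(p)$ and $t_j=T^j(1)$. For $t\in D$ with $t\ge t_j$, put
$$\gamma_j(t)=\sup\{\beta_j(p,t):(p,t)\text{ is admissible for }j\}.$$

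**Lemma 3.4**

*(i) For each $p\in D$, the sizes $\beta_j(p,T^j(p))$ have a fractional allocation with all loads at most $4$.*

*(ii) For each $t\in D$, the same holds for the sizes $\gamma_j(t)$ of the jobs with $t_j\le t$, using only machines with $T_i(1)\le t$.*

**Proof:** (i) Divide job $j$ as in a fixed balanced allocation for the pair $(p,T^j(p))$. The machines it uses have the least level in $M_j$, so they satisfy $T_i(p)=T^j(p)$. Thus machine $i$ receives only work that it receives in the balanced allocation for $(p,T_i(p))$. This is at most $4$.

(ii) First allow only $p\le P$, for some $P\in D$. Each job takes its largest admissible $p$ and is divided as in the balanced allocation for $(p,t)$. The machines it uses have the same largest admissible $p$, so their loads are again at most $4$. Let $P\to\infty$ and pass to a convergent subsequence. ■

We round with the following result.

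**Lemma 3.5** [Lenstra, Shmoys and Tardos [13]] *If deterministic sizes have a fractional allocation with all loads at most $b$, then they have an allocation in which each machine has load at most $b$ after at most one of its jobs is set aside.*

## 4 Applications to Distributional Load Balancing

### 4.1 Infinitely divisible jobs

**Theorem 4.1** *There is an absolute constant $\alpha$ such that every restricted assignment instance with independent, nonnegative, infinitely divisible jobs of finite mean has a simultaneous $\alpha$-approximation.*

Condition (8) imposes infinitely many constraints on each machine. For streams, halving $p$ makes them summable, so that one number per job controls them all.

**Proof:** Treat every job as a stream. For $p\ge1$ and $t\ge t_j$, put $\eta=\max(\sqrt{t_j/t},1/\sqrt p)\le1$. We claim that
$$\beta_j(p/2,t)\le\eta\,\big(\beta_j(1,t_j)+\beta_j(p,t)\big). \tag{9}$$

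For a task $x$, write $\xi=\min(x/t,1)$ and $\xi_0=\min(x/t_j,1)$. If $x\le t_j$, then $\xi=(t_j/t)\xi_0$, and Cauchy–Schwarz gives
$$F_{p/2}(\xi)=\int_0^\xi e^{ps/2}\,ds\le\sqrt{\xi F_p(\xi)}\le\eta\sqrt{\xi_0F_p(\xi)}.$$
If $x>t_j$, then $\xi_0=1$, and the inequality $(e^{z/2}-1)^2\le e^z-1$ gives
$$F_{p/2}(\xi)\le2\sqrt{F_p(\xi)/p}\le2\eta\sqrt{\xi_0F_p(\xi)}.$$
Since $\xi_0\le F_1(\xi_0)$, in both cases $F_{p/2}(\xi)\le\eta(F_1(\xi_0)+F_p(\xi))$. Also $a_j/t\le\eta a_j/t_j$. Substituting in (4) proves (9).

Give job $j$ the deterministic size
$$w_j=\sup\{\beta_j(p/2,t):(p,t)\text{ is admissible for }j\}.$$
By (9),
$$w_j\le\beta_j(1,t_j)+\sum_{p\in D}\frac{\beta_j(p,T^j(p))}{\sqrt p}+\sum_{t\in D,\ t\ge t_j}\sqrt{t_j/t}\;\gamma_j(t).$$
Allocate each term fractionally, in the proportions given by lemma 3.4. In the last sum, machine $i$ receives work only when $t\ge T_i(1)$, and with coefficient at most $\sqrt{T_i(1)/t}$. Every total load is therefore at most $4(1+2\sum_{h\ge0}2^{-h/2})<32$.

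Round the sizes $w_j$ by lemma 3.5 to get an allocation $\sigma$. Let $L'$ be its random load vector without the jobs set aside. A pair admissible for a machine is admissible for every job on it. Hence (6), with parameters $p/2$, $b=32$ and $s=40$, gives (8) with $K=72$.

The vector $L^\sigma-L'$ has at most one job in each coordinate, so $L^\sigma-L'\prec_wL^\tau$ in every realization. Therefore $L^\sigma\preceq(144(1+c_0)+1)L^\tau$ for every $\tau$. ■

### 4.2 Jobs with bounded peak-to-mean ratio

For arbitrary jobs, every allocation is a simultaneous $m$-approximation, since $S_k(L^\sigma)\le\sum_jX_j\le mS_k(L^\tau)$. Appendix B shows that no better order is possible. The factor does, however, grow slowly with the burstiness of the jobs.

**Theorem 4.2** *Let $R\ge2$. Every restricted assignment instance with independent jobs satisfying $0\le X_j\le R\,\mathbf EX_j$ has a simultaneous $O(\log R)$-approximation. For some such instances, every simultaneous $\alpha$-approximation has $\alpha=\Omega(\log R)$.*

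**Proof:** The lower bound is in appendix B. For the upper bound, discard zero jobs and add to each job its mean. This loses a factor of at most $2$, because $L^\tau+\mathbf EL^\tau\preceq2L^\tau$. After rescaling and increasing $R$ by a constant factor, we may assume that $R\in D$ and $\mu_j\le X_j\le R\mu_j$, with constants $\mu_j>0$. Treat all jobs as ordinary.

Call $t\in D$ *relevant* to $j$ if $t\ge\max(\mu_j,t_j)$. For such $t$ we have $\mu_j/t\le\gamma_j(t)\le\min(1,R\mu_j/t)$. Let $s_j$ be a relevant value that maximizes $\gamma_j$. These bounds imply that, for every relevant $t$,
$$s_j\le Rt\qquad\text{and}\qquad\gamma_j(t)\le\min(1,Rs_j/t)\,\gamma_j(s_j).$$

For each $s$, allocate the jobs with $s_j=s$ by lemmas 3.4(ii) and 3.5. Their sizes $\gamma_j(s)$ then total at most $5$ on each machine.

Let $(p,t)$ be admissible for $i$. If some job on $i$ has $\mu_j>t$, the event in (8) is empty. Otherwise $t$ is relevant to all jobs on $i$, and
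$$\sum_{j\text{ on }i}\beta_j(p,t)\le5\sum_{s\in D,\ s\le Rt}\min(1,Rs/t)\le10\log_2R+10.$$
By (6), the full loads satisfy (8) with $K=10\log_2R+30$. Apply lemma 3.3. ■

### 4.3 Arbitrary jobs and all norms

**Theorem 4.3** *For large $m$, every restricted assignment instance with $m$ machines and independent nonnegative jobs of finite mean has an all-norm $O(\log\log m/\log\log\log m)$-approximation. This order is best possible in the worst case.*

**Proof:** The lower bound is in appendix B. Treat all jobs as ordinary. Let $B\ge2$ be the least element of $D$ with $B^B\ge\ln m$, so that $B=O(\log\log m/\log\log\log m)$. Put
$$w_j=\sum_{h=0}^B\beta_j(B^h,T^j(B^h))\le B+1.$$
Lemmas 3.4(i) and 3.5 give an allocation $\sigma$ with all $w$-loads at most $5(B+1)$. Let $K=25B+6$ and $V_i(t)=\sum_{j\text{ on }i}X_j^{(t)}/t$.

Suppose $(p,t)$ is admissible for $i$ and $p\le B^B$. Choose $h$ with $B^h\le p<B^{h+1}$. By (6) with parameter $B^h$,
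$$\Pr[V_i(t)>K-1]\le e^{-20B^{h+1}}\le e^{-20p}. \tag{10}$$

Let $G_i$ be the event $V_i(T_i(B^B))>K$. Set $L_i'=0$ on $G_i$ and $L_i'=L_i^\sigma$ otherwise. For $p\le B^B$, condition (8) follows from (10). For larger $p$ we have $t\ge T_i(B^B)$, so the event in (8) is empty. By lemma 3.3, $\mathbf Ef(L')\le O(B)\,\mathbf Ef(L^\tau)$ for every monotone symmetric norm $f$.

One job contributes at most $1$ to $V_i$. So $G_i$ requires the other jobs to contribute more than $K-1$. For $j$ on $i$, independence and (10) give $\mathbf E[X_j\mathbf 1_{G_i}]\le\mathbf EX_j/m$. Hence $\mathbf E\|L^\sigma-L'\|_1\le1\le\mathbf ES_1(L^\tau)$. It follows that $\mathbf Ef(L^\sigma-L')\le f(\mathbf e_1)\le\mathbf Ef(L^\tau)$, and the triangle inequality finishes the proof. ■

## A Proof of theorem 3.2

Fix $\tau$ and put $W=L^\tau$. Write $\beta_i^\tau(p,t)$ for the total effective size on machine $i$ under $\tau$. The first lemma is a variant of the effective size bound in [12]. We prove it by the stopping argument of Hoffmann-Jørgensen.

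**Lemma A.1** *If $p\ge1$ and a set $J$ of independent jobs satisfies $\Pr[\sum_JX_j\ge t]\le e^{-3p}$, then $\sum_J\beta_j(p,t)<3$.*

**Proof:** Let $V=\sum_JX_j^{(t)}/t$. Reveal the jobs one after another. Run each stream over a unit time interval, with its constant part accruing continuously. The partial sums of $V$ form a nondecreasing process with independent increments and jumps at most $1$.

When this process first reaches $1$, it is at most $2$. Given the past, what remains is stochastically at most $V$. Thus $\Pr[V\ge y+2]\le e^{-3p}\Pr[V\ge y]$ for $y\ge0$, and
$$\mathbf Ee^{pV}\le\sum_{r\ge0}e^{2p(r+1)}e^{-3pr}=\frac{e^{2p}}{1-e^{-p}}<e^{3p}.$$
■

**Lemma A.2** *Let $u,q\in D$, and suppose $\Pr[S_k(W)\ge ku]\le1/2$. Then*
$$|\{i:T_i(q)>u\}|\le\sum_i(\beta_i^\tau(q,u)-3)^+\le16ke^{3q}.$$

**Proof:** If $T_i(q)>u$, then $\lambda_i(q,u)>4$. So the first inequality follows from lemma 3.1.

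For the second, split each stream into independent streams of effective size at most $1$, using (4). On each machine, greedily form bundles of effective size in $[3,4)$ until less than $3$ remains. If there are $N$ bundles in all, the middle expression is at most $4N$.

By lemma A.1, each bundle has actual size at least $u$ with probability greater than $e^{-3q}$. These events are independent. If $k$ of them occur, then $S_k(W)\ge ku$. Lemma 2.3 gives $Ne^{-3q}\le4k$. ■

**Lemma A.3** *For all $k$, $\mathbf ES_k(Z)\le1376\,\mathbf ES_k(W)$.*

**Proof:** Choose $u\in D$ with $2\,\mathbf ES_k(W)\le ku<4\,\mathbf ES_k(W)$. By Markov's inequality, lemma A.2 applies.

Put $r_j=\mathbf E[X_j-X_j^{(u)}]$. For each $i$, the event that fewer than $k$ other machines exceed $u$ is independent of $W_i$ and has probability at least $1/2$. On this event, a load $W_i>u$ is among the $k$ largest. Therefore
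$$\sum_jr_j\le\sum_i\mathbf E[W_i\mathbf 1\{W_i>u\}]\le2\,\mathbf ES_k(W)\le ku.$$

Fix $q\in D$. For $t\ge u$ and $\theta=q/t$, we have $e^{\theta\min(x,t)}-e^{\theta\min(x,u)}\le\theta e^q(x-u)^+$. For a stream, substitute this in (4). For an ordinary job, use $\ln(A+a)\le\ln A+a$, valid for $A\ge1$ and $a\ge0$. Since $\theta\le q/u$, in both cases
$$t\,\beta_j(q,t)\le b_j:=u\,\beta_j(q,u)+e^qr_j.$$

Let $v$ be the levels of $b$. Then $\lambda_i(q,t)\le v_i/t$ for $t\ge u$, so
$$T_i(q)\le\max(u,v_i/2)\le2u+(v_i-3u)^+.$$
Lemmas 3.1 and A.2 give $\sum_i(v_i-3u)^+\le16kue^{3q}+kue^q\le17kue^{3q}$. Averaging over $q$,
$$\mathbf ES_k(Z)\le2ku+\sum_i\mathbf E(Z_i-2u)^+\le ku\,(2+17\,\mathbf Ee^{3\pi_1})\le344\,ku.$$
■

**Lemma A.4** *Let $p\ge k$ and $x\ge k$ be real. If $\Pr[S_k(W)\ge x]\le e^{-3p}$, then $\Pr[S_k(Z)>1804x]<e^{-3p}$.*

**Proof:** Choose $u\in D$ with $x\le ku<2x$. Let $I=\{i:Z_i>u\}$ and $\Xi=\sum_i\pi_i\mathbf 1\{i\in I\}$. The summands of $\Xi$ are independent, so lemma A.2 gives
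$$\ln\mathbf Ee^\Xi\le\sum_{q\in D}\Pr[\pi_1=q]\,e^q\cdot16ke^{3q}\le874k.$$
Hence $\Pr[\Xi>900p]\le e^{-26p}$. By the same lemma, the probability that some $i\in I$ has $\pi_i>p$ is at most
$$\sum_{q\in D,\ q>p}16ke^{-7q}\le e^{-3p}\sum_{q\ge2}16qe^{-4q}<e^{-3p}/2.$$
It suffices to show that $S_k(Z)\le1804x$ when neither event occurs.

Let $v$ be the levels of the sizes $x\beta_j(p,x)$. Lemma A.1 applies to the jobs that $\tau$ places on any $k$ machines. Together with lemma 3.1, it gives $S_k(v)\le3x$.

For $i\in I$, put $t=\max(v_i/3,\pi_ix/p)$. Then $t\le x$ and $\pi_i/t\le p/x$, so (5) gives $\lambda_i(\pi_i,t)\le v_i/t\le3$. As $Z_i>1$, it follows that $Z_i\le2t$. Therefore
$$S_k(Z)\le ku+\tfrac23S_k(v)+2x\,\Xi/p\le1804x.$$
■

**Proof of theorem 3.2:** We apply lemma 2.5 to $Y=Z/c$, with $c=1804(1+e^3)$. Condition (a) follows from lemma A.3.

For (b), suppose first that $a\le\mathbf ES_k(W)$. The expectation in (b) is then at least $\mathbf ES_k(W)-a/2\ge a/2$. Otherwise $a>k$. Lemma A.4, with parameters $p/3$ and $x=a$, then shows that $\Pr[S_k(W)\ge a]>e^{-p}$, which suffices.

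For (c), lemma A.4 with $k=1$ gives $\Pr[S_1(Z)>1804x]\le e^3\Pr[S_1(W)\ge x]$ for all $x\ge1$. So $U=(S_1(Z)/1804-1)^+$ satisfies $\Pr[U>y]\le e^3\Pr[S_1(W)>y]$ for $y\ge0$. Integrating, $\mathbf E(U/e^3-s)^+\le\mathbf E(S_1(W)-s)^+$ for all $s\ge0$. Thus $U\preceq e^3S_1(W)$. Also $1\preceq S_1(W)$, so (c) follows from lemma 2.2(i).

The theorem holds with $c_0=1311c$. ■

## B Lower bounds for theorems 4.2 and 4.3

**The instance:** Take $d\ge2$ machines, and put $\rho_r=2^{-(4d)^r}$. A *burst of order $r$* equals $2^r$ with probability $\rho_r$, and $0$ otherwise. For each pair $1\le a<b\le d$ there is a job that may run on $a$ or $b$. Its size is $1/d$, plus a burst of order $a$, plus a burst of order $b$. All bursts are independent. The peak-to-mean ratio is at most $1+d2^{d+1}$.

In any allocation, some machine $r$ receives at least $(d-1)/2$ jobs. Call such a machine *heavy*. Each of its fewer than $d$ jobs contains a burst of order $r$. So its load is at least $(d-1)2^{r-1}$ with probability at least $\rho_r^d$.

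Let $\tau_r$ send the job $\{a,b\}$, where $a<b$, to $a$ if $b\le r$ and to $b$ otherwise. Bursts of order at most $r$ contribute at most $\sum_{b\le r}2^{b+1}\le4\cdot2^r$ to any load under $\tau_r$. With the constant parts, this is at most $5\cdot2^r$. The bursts of order above $r$ have total expected size at most
$$d\,2^{d+1}\rho_r^{4d}\le\rho_r^d/(8d).$$

**Convex costs:** Given $\sigma$, take a heavy machine $r$ and let $C(x)=\sum_i(x_i-5\cdot2^r)^+$. If $\alpha\le(d-1)/12$, then
$$\mathbf EC(L^\sigma/\alpha)\ge2^r\rho_r^d>\rho_r^d/(8d)\ge\mathbf EC(L^{\tau_r}).$$
So every simultaneous $\alpha$-approximation has $\alpha>(d-1)/12$. Taking $d=m$ gives the bound $\Omega(m)$ for arbitrary jobs. Taking the largest $d$ with $1+d2^{d+1}\le R$ gives the bound $\Omega(\log R)$.

**Norms:** Choose the largest $d$ for which $N=\lfloor m/d\rfloor\ge8d\rho_d^{-d}$. Then $d=\Theta(\log\log m/\log\log\log m)$. Take $N$ disjoint independent copies of the instance, and leave any remaining machines empty.

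Given $\sigma$, some index $r$ is heavy in at least $N/d$ copies. Put $k=\lfloor N\rho_r^d/(4d)\rfloor$, so that $k\ge N\rho_r^d/(8d)\ge1$. The expected number of machines with load at least $(d-1)2^{r-1}$ is at least $4k$. By lemma 2.3, there are at least $k$ of them with probability greater than $1/2$. Hence
$$\mathbf ES_k(L^\sigma)\ge k(d-1)2^{r-2}.$$
Using $\tau_r$ in every copy gives $\mathbf ES_k\le5k2^r+N\rho_r^d/(8d)\le6k2^r$. The ratio is at least $(d-1)/24$. ■

## C Computing the allocations

Suppose that the distributions of the ordinary jobs, and the measures $\nu_j$ of the streams, have finite support. Let the input consist of rational numbers with $N$ bits in total. We count exact real operations, including $\exp$ and $\ln$.

Levels can be found by maximum flow computations [15], and lemma 3.5 is algorithmic. It remains to show that only polynomially many pairs $(p,t)$ are needed. An error of $1/n$ in each effective size increases $K$ by at most $1$, so such errors can be ignored. The bound $\beta_j(p,t)\le e^p\mathbf EX_j/t$ gives $T_i(p)\le me^p$ and $t_j\le3m$.

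**Theorem 4.1:** A pair admissible for $j$ has $\beta_j(p,t)\le4m$. By (9), $\beta_j(p/2,t)\le1/n$ once both $p$ and $t$ exceed a suitable polynomial $P$ in $n$ and $m$. For $p\le P$, only $t=T^j(p)\le me^P$ matters. For $t\le P$, there are two cases. If $\nu_j=0$, then $\beta_j$ does not depend on $p$. Otherwise, the bound $F_p(\xi)\ge p\xi^2/2$ shows that every admissible $p$ has polynomially bounded logarithm.

**Theorem 4.2:** An ordinary job takes its largest value with probability at least $2^{-N}$. So restricting $p$ to be at most a power of two $P\ge nN$ changes each effective size by at most $1/n$. The bounds on $\gamma_j$ used in the proof still hold after this restriction. Finally, $s_j$ is at most $R$ times the least relevant value, and $R$ can be taken with $\log R$ polynomial in $N$.

**Theorem 4.3:** Only $p\le B^B$ is used, and $B^B$ is polylogarithmic in $m$. The values of $t$ needed are at most $me^p$. ■
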